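# A Short Convergence Proof for the Block-wise ADMM and Two Related Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan proposed block-wise splitting versions of the alternating direction method of multipliers (ADMM), the generalized ADMM and the strictly contractive Peaceman–Rachford splitting method. They proved global convergence and worst-case ergodic and nonergodic rates for all three. We give a short, self-contained proof of these results, with the same parameter ranges, norms, averages and bounds. The setting is a convex problem with closed constraint sets, blocks of full column rank and a saddle point; a group of $m_i$ blocks receives a proximal parameter $\tau_i>m_i-1$. One elementary identity, used once for each group, gives an energy balance for the linear part of the iteration. Subtracting a test point from the iteration gives convergence and the ergodic rate. Subtracting the next iteration gives the nonergodic rate. No block matrix has to be inverted or tested for definiteness, because the norms appear as sums of squares.

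**Math. classification.** 90C25, 90C06, 65K05.

**Keywords.** Convex programming, Alternating direction method of multipliers, Peaceman–Rachford splitting method, Energy identity, Convergence rate.

## 1. Introduction

The model studied in this paper is the linearly constrained convex program

$$\min\Big\{\sum_{i=1}^{m_1}\theta_i(x_i)+\sum_{j=1}^{m_2}\phi_j(y_j)\ \Big|\ \sum_{i=1}^{m_1}A_ix_i+\sum_{j=1}^{m_2}B_jy_j=b,\ x_i\in X_i,\ y_j\in Y_j\Big\},\tag{1.1}$$

where $b\in\mathbb R^l$ and the blocks have been divided into two groups in an arbitrary way. Throughout, $\theta_i$ and $\phi_j$ are real-valued convex functions on Euclidean spaces, $X_i$ and $Y_j$ are nonempty closed convex sets, and each $A_i$ and $B_j$ has full column rank.

Write $A=(A_1,\dots,A_{m_1})$, $B=(B_1,\dots,B_{m_2})$, $K=(A,B)$, $u=(x,y)$ and $w=(u,\lambda)$. Let $f(u)$ be the objective, $\mathcal U=\prod X_i\times\prod Y_j$ and $\Omega=\mathcal U\times\mathbb R^l$. The Lagrange function and its augmented form with $\beta>0$ are

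$$L(u,\lambda)=f(u)-\lambda^T(Ku-b),\qquad \mathcal L_\beta(u,\lambda)=L(u,\lambda)+\frac\beta2\|Ku-b\|^2 .$$

We assume that the set $\Omega^*$ of saddle points of $L$ on $\Omega$ is nonempty.

With two blocks, (1.1) can be solved by the ADMM [7]. With more blocks, the direct extension of the ADMM may diverge [5]. He and Yuan [12] therefore update the two groups alternately and the blocks within each group in parallel, with proximal parameters $\tau_i>m_i-1$. Their Algorithms 1, 2 and 3 apply this idea to the ADMM, the generalized ADMM [6] and the strictly contractive Peaceman–Rachford splitting method (PRSM) [9], respectively. Their main result has three parts, each valid for all three algorithms:

- the iterates are strictly contractive with respect to $\Omega^*$ and converge to a point of $\Omega^*$;
- the primal–dual gap of an averaged iterate is $O(1/t)$ on bounded sets of test points;
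- in a suitable norm, $\|w^t-w^{t+1}\|_H^2$ is nonincreasing and is $O(1/t)$.

We know three routes to results of this kind.

The first is the prediction-correction framework of [12]. For each algorithm it derives a variational inequality with a matrix $Q$ and a correction matrix $M$. It then computes $H=QM^{-1}$ and $G=Q^T+Q-M^THM$ and proves that both are positive definite. Two further calculations give the contraction and the monotonicity. Related matrix calculations, which also cover other step sizes or inexact subproblems, appear in [1, 2, 3, 8, 10].

The second route treats Algorithm 1 as a proximal ADMM and estimates it directly [14, 19]. The shortest derivation of its estimates known to us is that of Jin [14, Proposition 2.1 and Lemma 2.3]. It uses one expansion by polarization for the gap and an independent one for the monotonicity. It does not cover Algorithms 2 and 3.

The third route recognizes a proximal point algorithm (PPA) [4, 6, 20], and Lu and Yang [17] obtain the ergodic rate of a PPA in four lines. This route fits Algorithm 2. It reaches Algorithm 1 through the shifted sequence $(x^{k+1},y^k,\lambda^k)$, which proves convergence but gives estimates for another sequence in another norm. We know no PPA form of Algorithm 3.

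Our purpose is to obtain all three parts, for all three algorithms, from one short calculation. Two observations make this possible.

1. The two halves of an iteration are the same operation with the groups exchanged. So it suffices to expand one half (Lemma 2.2), and the norms $H$ and $G$ emerge as sums of squares.
2. If the right-hand side $b$ is treated as a variable, the linear relations of an iteration define a vector space. An identity proved once on this space holds for differences. The gap inequality and the monotonicity are then two substitutions into it.

For Algorithm 2 the identity reduces to the PPA argument. The gain is that about the same amount of work now gives the full statements for Algorithms 1 and 3.

Several ingredients are not new. Separating an algorithm into a linear system and a monotone relation is the dissipativity viewpoint of [15, 18]. Treating the two halves alike goes back to the factorization of the PRSM into two reflections [16]. Diagonal forms of $H$ occur in [3, Lemma 4] and [8, (2.11)]. The closing arguments by contraction, averaging and summation are the standard ones of [11, 12, 13]. What we have not found elsewhere is Lemma 2.2 and the derivation of the whole theorem from it by subtraction. None of the cited results is used in our proofs.

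Section 2 collects preliminaries. Section 3 states a scheme containing Algorithm 1, and Section 4 analyzes it. Algorithms 2 and 3 follow in Sections 5 and 6, and Section 7 concludes. The appendix matches our statements with those of [12].

## 2. Preliminaries

### 2.1. A characterization of saddle points

Define the gap function

$$\Gamma(\bar w,w)=L(\bar u,\lambda)-L(u,\bar\lambda).$$

It is continuous, antisymmetric, and convex in $\bar w$. A point $w^*\in\Omega$ lies in $\Omega^*$ if and only if

$$\Gamma(w^*,w)\le0,\qquad\forall w\in\Omega.\tag{2.1}$$

Indeed, the two saddle point inequalities imply (2.1), and they are its cases $u=u^*$ and $\lambda=\lambda^*$.

### 2.2. A property of the matrices $A$ and $B$

Let

$$D_A=(\tau_1+1)\beta\operatorname{diag}(A_i^TA_i)-\beta A^TA,\qquad D_B=(\tau_2+1)\beta\operatorname{diag}(B_j^TB_j)-\beta B^TB,$$

and put $D=\operatorname{diag}(D_A,D_B)$ and $\|u\|_D^2=u^TDu$.

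**Lemma 2.1.** *If $\tau_1>m_1-1$ and $\tau_2>m_2-1$, then $D\succ0$.*

*Proof.* By the Cauchy–Schwarz inequality, $\|Ax\|^2\le m_1\sum_i\|A_ix_i\|^2<(\tau_1+1)\sum_i\|A_ix_i\|^2$ for $x\ne0$. The same argument applies to $B$. □

### 2.3. A half-step identity

Fix real numbers $r,s$ with $r+s>0$. For $\rho\in\{r,s\}$, put

$$V_\rho(\lambda,c)=\frac{\|\lambda-\rho c\|^2}{r+s}+(1-\rho)\|c\|^2 .$$

In the next lemma, $a$ stands for the group just updated, $c$ for the other group, and $e$ for the constraint residual.

**Lemma 2.2.** *For any $\lambda,a,c\in\mathbb R^l$ and $e=a+c$, we have*

$$2(\lambda-e)^Ta=V_r(\lambda,c)-V_s(\lambda-re,a)-(1-r)\|e\|^2 .\tag{2.2}$$

*By symmetry, the same holds with $r$ and $s$ exchanged.*

*Proof.* Let $z=\lambda-rc$. Then $(\lambda-re)-sa=z-(r+s)a$, so the right-hand side equals

$$2z^Ta-(r+s)\|a\|^2-(1-s)\|a\|^2-(1-r)\big(\|a\|^2+2c^Ta\big)=2\big(z-a-(1-r)c\big)^Ta .$$

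Finally, $z-a-(1-r)c=\lambda-e$. □

## 3. A splitting version of the block-wise ADMM

Let $\mathsf X(x,y,\lambda)$ be the vector whose $i$-th block is

$$\arg\min_{\xi\in X_i}\Big\{\mathcal L_\beta(x_1,\dots,x_{i-1},\xi,x_{i+1},\dots,x_{m_1},y,\lambda)+\frac{\tau_1\beta}2\|A_i(\xi-x_i)\|^2\Big\}.\tag{3.1}$$

Define $\mathsf Y(x,y,\lambda)$ in the same way for the blocks $y_j$, using $Y_j$, $B_j$ and $\tau_2$. These subproblems are strongly convex, so they have unique solutions. To keep the two groups symmetric, we allow a multiplier update after each of them, as in [3, 10].

> **The block-wise scheme with step sizes $(r,s)$.** Take $\beta>0$, $\tau_1>m_1-1$, $\tau_2>m_2-1$, any $w^0$, and
> $$r\le1,\qquad s\le1,\qquad0<r+s<2.\tag{3.2}$$
> For $k\ge0$, compute
> $$\begin{cases}x^{k+1}=\mathsf X(x^k,y^k,\lambda^k),\\ \lambda^{k+\frac12}=\lambda^k-r\beta(Ax^{k+1}+By^k-b),\\ y^{k+1}=\mathsf Y(x^{k+1},y^k,\lambda^{k+\frac12}),\\ \lambda^{k+1}=\lambda^{k+\frac12}-s\beta(Ax^{k+1}+By^{k+1}-b).\end{cases}\tag{3.3}$$
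> **Algorithm 1** of [12] is the case $(r,s)=(0,1)$.

As in [12], the estimates involve the auxiliary point

$$\tilde w^k=(\tilde u^k,\tilde\lambda^k),\qquad\tilde u^k=u^{k+1},\qquad\tilde\lambda^k=\lambda^k-\beta(Ax^{k+1}+By^k-b),$$

and two quadratic forms, which we write as

$$\begin{aligned}\|w\|_H^2&=\|u\|_D^2+\frac{\|\lambda-r\beta By\|^2}{(r+s)\beta}+(1-r)\beta\|By\|^2,\\ \|w\|_G^2&=\|u\|_D^2+\frac{1-r}\beta\|\lambda\|^2+\frac{1-s}\beta\|\lambda-\beta By\|^2 .\end{aligned}\tag{3.4}$$

Both define norms. All terms are nonnegative, and if either sum vanishes, then $u=0$ by Lemma 2.1 and hence $\lambda=0$ by (3.2).

**Remark 3.1.** Closedness of the sets and existence of a saddle point are not listed among the standing assumptions of [12], but both are used there. Its convergence theorem asserts that the limit is a saddle point, and the proof passes to a limit in $\Omega$. We have made these two assumptions explicit.

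**Remark 3.2.** Replacing $(A,B,b,\lambda,\beta)$ by $(\sqrt\beta A,\sqrt\beta B,\sqrt\beta\,b,\lambda/\sqrt\beta,1)$ preserves $L$, $\mathcal L_\beta$, $D$, the scheme and both norms. So we take $\beta=1$ in Section 4.1 and in all proofs below.

## 4. Convergence analysis

Throughout this section, the assumptions of Section 1 hold and $\{w^k\}$ is generated by (3.3) with the parameters stated there.

### 4.1. A reformulation of (3.3)

A *step* is any triple $\sigma=(w,\tilde u,d)$, where $w=(x,y,\lambda)$, $\tilde u=(\tilde x,\tilde y)$, and $d\in\mathbb R^l$ plays the role of $b$. No optimality or feasibility is required, so the steps form a vector space. To each step we attach the residuals and multipliers

$$e=A\tilde x+By-d,\qquad e'=A\tilde x+B\tilde y-d,\qquad\tilde\lambda=\lambda-e,\qquad\lambda'=\lambda-re,$$

and the vectors

$$\tilde w=(\tilde u,\tilde\lambda),\qquad w^+=(\tilde u,\lambda'-se'),\qquad g=\begin{pmatrix}A^T(\lambda-e)\\B^T(\lambda'-e')\end{pmatrix}+D(u-\tilde u).\tag{4.1}$$

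*All of these depend linearly on $\sigma$.* Note also that

$$e=\lambda-\tilde\lambda,\qquad e'=(\lambda-\tilde\lambda)-B(y-\tilde y).\tag{4.2}$$

Thus $w-w^+=(u-\tilde u,\,re+se')$ is a fixed linear function of $w-\tilde w$. Since $\|\cdot\|_G$ is a norm, there is a constant $c_0>0$ such that

$$c_0\|w-w^+\|_H^2\le\|w-\tilde w\|_G^2\qquad\text{for every step.}\tag{4.3}$$

The $k$-th iteration is the step $\sigma^k=(w^k,\tilde u^k,b)$, for which $\tilde w=\tilde w^k\in\Omega$ and $w^+=w^{k+1}$. Let $g^k$ be its vector $g$. The subproblems enter the analysis only through the following lemma.

**Lemma 4.1.** *For every $k\ge0$, we have*

$$f(\tilde u^k)-f(u)\le(g^k)^T(\tilde u^k-u),\qquad\forall u\in\mathcal U.\tag{4.4}$$

*Proof.* The objective in (3.1) is $\theta_i$ plus a quadratic. Its first-order optimality condition is $\theta_i(\tilde x_i^k)-\theta_i(x_i)\le p_i^T(\tilde x_i^k-x_i)$ for all $x_i\in X_i$, where

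$$p_i=A_i^T\big(\lambda^k-(Ax^k+By^k-b)\big)+(\tau_1+1)A_i^TA_i(x_i^k-\tilde x_i^k)$$

is minus the gradient of the quadratic at $\tilde x_i^k$. Since $(\tau_1+1)\operatorname{diag}(A_i^TA_i)=D_A+A^TA$, the vectors $p_i$ stack to

$$A^T\big(\lambda^k-(A\tilde x^k+By^k-b)\big)+D_A(x^k-\tilde x^k),$$

which is the $x$-part of $g^k$. The same formula for $\mathsf Y$ at $(\tilde x^k,y^k,\lambda^{k+\frac12})$ gives the $y$-part. Now add over all blocks. □

### 4.2. Global convergence

We first apply Lemma 2.2 to each half of a step.

**Theorem 4.2.** *Every step satisfies*

$$2\big(g^T\tilde u-\tilde\lambda^Td\big)=\|w\|_H^2-\|w^+\|_H^2-\|w-\tilde w\|_G^2 .\tag{4.5}$$

*Proof.* Put $a=A\tilde x-d$, so that $e=a+By$ and $e'=B\tilde y+a$. Lemma 2.2, its exchanged form, and the expansion of a square give

$$\begin{aligned}2(\lambda-e)^Ta&=V_r(\lambda,By)-V_s(\lambda',a)-(1-r)\|e\|^2,\\ 2(\lambda'-e')^TB\tilde y&=V_s(\lambda',a)-V_r(\lambda'-se',B\tilde y)-(1-s)\|e'\|^2,\\ 2(u-\tilde u)^TD\tilde u&=\|u\|_D^2-\|\tilde u\|_D^2-\|u-\tilde u\|_D^2 .\end{aligned}$$

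Add the three lines. The terms $V_s$ cancel, and $\|w\|_H^2=\|u\|_D^2+V_r(\lambda,By)$, with the same formula for $w^+$. By (4.2), the last terms of the three lines sum to $-\|w-\tilde w\|_G^2$. □

The first use of (4.5) is to subtract a test point.

**Theorem 4.3.** *For every $k\ge0$ and $w\in\Omega$, we have*

$$2\Gamma(\tilde w^k,w)\le\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2-\|w^k-\tilde w^k\|_G^2 .\tag{4.6}$$

*Proof.* The step $\sigma_w=(w,u,Ku)$ has $e=e'=0$. Hence it has $\tilde w=w^+=w$ and $g=K^T\lambda$. Apply (4.5) to $\sigma^k-\sigma_w$. The right-hand side is that of (4.6), and half of the left-hand side is

$$\begin{aligned}&(g^k-K^T\lambda)^T(\tilde u^k-u)-(\tilde\lambda^k-\lambda)^T(b-Ku)\\&\qquad=(g^k)^T(\tilde u^k-u)-\lambda^T(K\tilde u^k-b)+(\tilde\lambda^k)^T(Ku-b).\end{aligned}$$

By (4.4), this is at least $\Gamma(\tilde w^k,w)$. □

**Theorem 4.4.** *For every $k\ge0$ and $w^*\in\Omega^*$, we have*

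$$\|w^{k+1}-w^*\|_H^2\le\|w^k-w^*\|_H^2-\|w^k-\tilde w^k\|_G^2 .\tag{4.7}$$

*Moreover, $\{w^k\}$ converges to a point of $\Omega^*$.*

*Proof.* By (2.1), $\Gamma(\tilde w^k,w^*)=-\Gamma(w^*,\tilde w^k)\ge0$, so (4.6) gives (4.7). Thus $\{w^k\}$ is bounded and $w^k-\tilde w^k\to0$. By (4.3), also $w^k-w^{k+1}\to0$. For fixed $w$, the right-hand side of (4.6) therefore tends to zero.

Let $w^\infty$ be a cluster point of $\{w^k\}$, and hence of $\{\tilde w^k\}\subset\Omega$. Then $w^\infty\in\Omega$, and (4.6) gives $\Gamma(w^\infty,w)\le0$ for all $w\in\Omega$. So $w^\infty\in\Omega^*$. By (4.7), $\|w^k-w^\infty\|_H$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero. □

### 4.3. Convergence rate in the ergodic sense

**Theorem 4.5.** *For $t\ge0$, let $\tilde w_t=\frac1{t+1}\sum_{k=0}^t\tilde w^k$. Then $\tilde w_t\in\Omega$ and*

$$\Gamma(\tilde w_t,w)\le\frac{\|w^0-w\|_H^2}{2(t+1)},\qquad\forall w\in\Omega.\tag{4.8}$$

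*Proof.* Sum (4.6) over $k=0,\dots,t$, and use the convexity of $\Omega$ and of $\Gamma(\cdot,w)$. □

### 4.4. Convergence rate in a nonergodic sense

The second use of (4.5) is to subtract the next iteration.

**Theorem 4.6.** *The sequence $\{\|w^k-w^{k+1}\|_H\}_{k\ge0}$ is nonincreasing. With $c_0$ as in (4.3), we have*

$$\|w^t-w^{t+1}\|_H^2\le\frac{\|w^0-w^*\|_H^2}{c_0(t+1)},\qquad\forall t\ge0,\ w^*\in\Omega^*.\tag{4.9}$$

*Proof.* Apply (4.5) to $\sigma^k-\sigma^{k+1}$, which has $d=0$, and drop the $G$-term:

$$\|w^k-w^{k+1}\|_H^2-\|w^{k+1}-w^{k+2}\|_H^2\ge2(g^k-g^{k+1})^T(\tilde u^k-\tilde u^{k+1})\ge0 .$$

The last inequality is the sum of (4.4) at $k$ with $u=\tilde u^{k+1}$ and (4.4) at $k+1$ with $u=\tilde u^k$. This monotonicity, (4.3) and (4.7) give

$$c_0(t+1)\|w^t-w^{t+1}\|_H^2\le\sum_{k=0}^t\|w^k-\tilde w^k\|_G^2\le\|w^0-w^*\|_H^2 .\qquad\square$$

Taking $(r,s)=(0,1)$ completes the proof for Algorithm 1.

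## 5. A splitting version of the block-wise generalized ADMM

### 5.1. Algorithm

> **Algorithm 2** of [12]. Take $\beta>0$, $\tau_1>m_1-1$, $\tau_2>m_2-1$, $\alpha\in(0,2)$ and any $w^0$. For $k\ge0$, compute
> $$\begin{cases}\tilde x^k=\mathsf X(x^k,y^k,\lambda^k),\\ \tilde\lambda^k=\lambda^k-\beta(A\tilde x^k+By^k-b),\\ \tilde y^k=\mathsf Y(\tilde x^k,y^k,\tilde\lambda^k),\\ w^{k+1}=w^k-\alpha(w^k-\tilde w^k).\end{cases}\tag{5.1}$$

### 5.2. Convergence analysis

The first three lines of (5.1) are one iteration of (3.3) with $(r,s)=(1,0)$. For these values, both forms in (3.4) equal

$$\|w\|_N^2=\|u\|_D^2+\frac1\beta\|\lambda-\beta By\|^2 .$$

**Theorem 5.1.** *Under the assumptions of Section 1, Theorems 4.3–4.6 hold for (5.1), with $H=N/\alpha$, $G=(2-\alpha)N$ and $c_0=(2-\alpha)/\alpha$.*

*Proof.* For $(r,s)=(1,0)$, (4.1) gives $w^+=\tilde w$. Put $v=w-\tilde w$. The right-hand side of (4.5) is then

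$$2w^TNv-2\|v\|_N^2=\frac1\alpha\big(\|w\|_N^2-\|w-\alpha v\|_N^2\big)-(2-\alpha)\|v\|_N^2 .$$

So (4.5) holds with the new $H$ and $G$ if we redefine $w^+=w-\alpha v$, and (4.3) holds with equality. The new $w^+$ is linear in the step. It equals $w^{k+1}$ for $\sigma^k=(w^k,\tilde u^k,b)$ and equals $w$ for $\sigma_w$. Lemma 4.1 is unchanged, since it does not involve $w^+$ or require $w^k\in\Omega$. The proofs of Theorems 4.3–4.6 therefore apply word for word. □

## 6. A splitting version of the block-wise strictly contractive PRSM

### 6.1. Algorithm

> **Algorithm 3** of [12] is the scheme (3.3) with $r=s=\alpha\in(0,1)$, where again $\beta>0$, $\tau_1>m_1-1$ and $\tau_2>m_2-1$.

### 6.2. Convergence analysis

**Theorem 6.1.** *Under the assumptions of Section 1, Theorems 4.3–4.6 hold for Algorithm 3, with $H$ and $G$ given by (3.4) for $r=s=\alpha$.*

*Proof.* The pair $(\alpha,\alpha)$ satisfies (3.2). □

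The reason for the restriction $\alpha<1$ is visible in (3.4). At $\alpha=1$ the last two terms of $\|\cdot\|_G^2$ disappear, and it is no longer a norm.

## 7. Conclusions

The convergence theory of the three block-wise methods in [12] follows from the half-step identity (2.2). Two copies of it give the energy balance (4.5). Two subtractions then give the gap inequality and the monotonicity of successive differences. This replaces the three variational inequality derivations and three definiteness calculations of [12]. It also removes the separate monotonicity calculation needed in [12] and [14].

The argument covers all step sizes in (3.2). It does not address the step sizes larger than one treated in [3, 8, 10], for which a square in (3.4) has a negative coefficient.

## Appendix A. Correspondence with the statements of [12]

This appendix is not used in the proofs. It shows that our estimates are exactly those of [12]. Let $S=(\tau_2+1)\beta\operatorname{diag}(B_j^TB_j)$. Expanding (3.4) gives

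$$H=\begin{pmatrix}D_A&0&0\\0&S-\frac{rs}{r+s}\beta B^TB&-\frac r{r+s}B^T\\0&-\frac r{r+s}B&\frac1{(r+s)\beta}I\end{pmatrix},\qquad G=\begin{pmatrix}D_A&0&0\\0&S-s\beta B^TB&-(1-s)B^T\\0&-(1-s)B&\frac{2-r-s}\beta I\end{pmatrix}.$$

- For $(r,s)=(0,1)$, these are $H$ and $G$ of [12, Theorem 4.2].
- For $(r,s)=(1,0)$, both equal $Q_1$ of [12, (5.9)]. Hence $N/\alpha$ and $(2-\alpha)N$ are $H_1$ and $G_1$ of [12, Theorem 5.2].
- For $r=s=\alpha$, they are $H_2$ and $G_2$ of [12, Theorem 6.2].

In terms of the operator $F(w)=(-K^T\lambda,\ Ku-b)$ used in [12],

$$\Gamma(\bar w,w)=f(\bar u)-f(u)+(\bar w-w)^TF(w)=f(\bar u)-f(u)+(\bar w-w)^TF(\bar w).$$

The results therefore correspond as follows.

| Statement | In [12] | Here |
|---|---|---|
| One-step gap inequality | Theorem 4.3 | Theorem 4.3 |
| Strict contraction and convergence | Theorems 4.4, 4.5 | Theorem 4.4 |
| Ergodic rate | Theorem 4.7 | Theorem 4.5 |
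| Monotonicity and nonergodic rate | Theorems 4.9, 4.10 | Theorem 4.6 |
| The same for Algorithms 2 and 3 | Sections 5.2, 6.2 | Theorems 5.1, 6.1 |
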